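# How Far into the Tail Can Heavy-Tailed NGG-Mixtures Be Trusted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed mixtures are fitted in order to learn small exceedance probabilities, and yet they are often compared through the tails of their prior draws. The first contribution of this paper is the exact horizon of posterior accuracy for normalized generalized gamma (NGG) shape mixtures of Pareto kernels. Let the true mixing distribution be compactly supported inside the support of a regular centering, and let $\rho<1$ be the left endpoint of the centering divided by the true tail index. Suppose that $\rho\le 1/2$ or that the true mixture is finite. Then the relative error of the posterior tail vanishes down to probability $n^{-t}$ for $t<\kappa$, and the tail is overestimated by an explicit power of $n$ for $t>\kappa$, where
$$\kappa=\frac1{\min\{1,\,2(1-\rho)\}+d(1-\rho)}.$$
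Here $d=0$ for the Dirichlet and stable processes, and $d$ is the discount for every other NGG process. No estimator passes the horizon for $d=0$ uniformly over the model. A second contribution is a barrier for NGG scale mixtures: with fixed parameters and a kernel polynomially lighter than the truth, they are never accurate down to probabilities of order $1/n$. For Pareto data, the Dirichlet shape mixture with a gamma centering is accurate down to $p_n$ exactly when $np_n\to\infty$, and a prior on the left endpoint carries it past the barrier.

## 1 Introduction

Insurers, engineers, and regulators ask for the probabilities of events that have been seen a few times or not at all. A model for heavy-tailed data is useful to them only as far into the tail as its answers have small relative error.

We begin with some background. The NGG process of Lijoi et al. (2007) includes the Dirichlet process (DP), the stable process, and the normalized inverse Gaussian process. The tails of the DP are far thinner than those of its centering (Doss and Sellke, 1982). Palacios Ramírez, de Carvalho and Gutiérrez (2025), henceforth PCG, derive envelopes showing that the rest of the NGG class preserves polynomial decay. They then compare NGG scale mixtures of light-tailed kernels with NGG shape mixtures of Pareto-type kernels, which extend the model of Tressou (2008). They observe that the tail index of a shape mixture is the left endpoint of its centering, whichever NGG process is used. A gamma centering thus gives tail index zero, and partly for this reason they recommend scale mixtures.

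These results let the threshold grow for a fixed draw. In practice, thresholds are chosen in relation to the sample size $n$. The first contribution of this paper is to find the exceedance probability $n^{-\kappa}$ at which the posterior of a well-specified Pareto shape mixture stops following the truth, and to describe the posterior tail beyond it. The answer is exact when the left endpoint of the centering is at most half the true tail index, and also when the true mixture is finite. The Dirichlet and stable processes reach an information bound. Every other NGG process falls short of it by a power of $n$, and with a gamma centering it fails well inside the range of the data.

A second contribution concerns the comparison of the two classes. For light kernels and a discount bounded away from one, NGG scale mixtures cannot be accurate down to probabilities of order $1/n$, however the centering is tuned. For Pareto data, which is the univariate test case of PCG, the Dirichlet shape mixture with a gamma centering is accurate at every level that this barrier leaves open. A hierarchical version of it is accurate further out.

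Earlier posterior theory for these models concerns the tail index. Li et al. (2019) show that the index is often inconsistently estimated, and they obtain consistency for Pareto mixtures with a separate leading component. Tokdar et al. (2022) give rates in a semiparametric model, and Nieto-Barajas (2026) develops related mixtures numerically. Our focus is different, since an inconsistent index turns out to be compatible with accurate tail probabilities. The closest mechanism is the spurious mass of overfitted mixtures (Rousseau and Mengersen, 2011). For the DP at a finite mixture, Ascolani (2026) bounds this mass by roughly $n^{-1/2}$, and Hairault et al. (2022) bound the marginal likelihood. We need lower bounds on the mass near the left endpoint, for the whole NGG class and for infinite mixtures too, and its exponent is generally not $1/2$. To our knowledge, no accuracy horizon was previously available for these posteriors.

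A word on terminology is needed. The observations $Y_1,\dots,Y_n$ are independent with continuous distribution function $F_*$, and $P_*$ is their law. An event holds *a posteriori* if its posterior probability tends to one in $P_*$-probability, and convergence a posteriori is understood accordingly. Write $\bar F=1-F$, let $y_p$ be the smallest solution of $\bar F_*(y_p)=p$, and put
$$\Delta_p(F)=\sup_{y\le y_p}\left|\frac{\bar F(y)}{\bar F_*(y)}-1\right|.$$
The posterior is *accurate down to* $p_n$ if $\Delta_{p_n}(F)\to0$ a posteriori.

Section 2 treats shape and scale mixtures. Section 3 examines the critical level $1/n$ and compares the two classes, and Section 4 concludes. All proofs are in the Appendix.

## 2 The horizon of heavy-tailed NGG-mixtures

### 2.1 On the posterior tail of shape mixtures

**The prior.** We write $G\sim\mathrm{NGG}(M,\tau,D,G_0)$ if $G=\mu/|\mu|$, where $|\mu|$ is the total mass of $\mu=\sum_h s_h\delta_{\alpha_h}$, and the pairs $(s_h,\alpha_h)$ form a Poisson process with intensity
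$$M c_D\,s^{-1-D}e^{-\tau s}\,\mathrm ds\,G_0(\mathrm d\alpha).$$
Here $M>0$, $c_0=1$, and $c_D=D/\Gamma(1-D)$ for $0<D<1$. The Laplace exponent is $\Phi(\lambda)=(\lambda+\tau)^D-\tau^D$ for $D>0$, and $\Phi(\lambda)=\log(1+\lambda/\tau)$ for $D=0$.

There are three cases: *Dirichlet* ($D=0$, $\tau>0$), *stable* ($D>0$, $\tau=0$), and *tempered* ($D>0$, $\tau>0$). Set $d=D$ in the tempered case and $d=0$ otherwise.

**The model.** The Pareto shape mixture is
$$\bar F(y)=\int y^{-\alpha}\,\mathrm dG(\alpha),\quad y\ge1,\qquad G\sim \mathrm{NGG}(M,\tau,D,G_0).\tag{1}$$
We work under the following condition.

**(A)** The centering $G_0$ has a finite mean and a density that is continuous and positive on $(a,b)$ and zero elsewhere, where $0\le a<b\le\infty$. The truth is $\bar F_*(y)=\int y^{-\alpha}\mathrm dG_*(\alpha)$, where $G_*$ has compact support in $(a,b)$.

The true tail index is $\alpha_*=\min\operatorname{supp}G_*$. Define
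$$\rho=\frac a{\alpha_*},\qquad q_*=\min\Big\{2,\frac1{1-\rho}\Big\},\qquad \beta=\frac1{q_*+d},\qquad\kappa=\frac\beta{1-\rho}.$$

**Theorem 1 (Horizon of NGG shape mixtures).** *Consider (1) under (A), and suppose that $\rho\le1/2$ or that $G_*$ has finite support.*

*a) If $0<t<\kappa$, the posterior is accurate down to $n^{-t}$.*

*b) If $t>\kappa$, then a posteriori*
$$-\frac{\log\bar F(y_{n^{-t}})}{\log n}\longrightarrow\beta+\rho t.$$
*Thus the exceedance probability is overestimated by the factor $n^{(1-\rho)(t-\kappa)+o(1)}$.*

The values of $\kappa$ are as follows.

| Mixing process | $\rho\le1/2$ | $\rho>1/2$, finite $G_*$ |
|---|---|---|
| Dirichlet or stable | $1$ | $1/\{2(1-\rho)\}$ |
| Tempered | $1/\{1+D(1-\rho)\}$ | $1/\{(2+D)(1-\rho)\}$ |

Three comments help in reading Theorem 1.

- On a log–log plot, the posterior survival function is asymptotically a broken line. Its slope is $-\alpha_*$ down to probability $n^{-\kappa}$ and $-a$ afterwards. The tail index found by PCG describes the second segment.
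- Informally, keeping a mass $\varepsilon$ near $a$ costs about $n\varepsilon^{q_*}$ in log-likelihood. Pushing that mass below $\varepsilon$ costs about $\varepsilon^{-D}$ in log-prior in the tempered case, and only a multiple of $\log(1/\varepsilon)$ otherwise. The two costs balance at $\varepsilon\approx n^{-\beta}$. In particular, the horizon is discontinuous at $\tau=0$.
- If $\rho>1/2$ and $G_*$ has infinite support, the proof still gives accuracy for $t<2/(2+d)$ and polynomial overestimation for $t>\kappa$. We do not close this gap.

**Example 1 (Gamma centering).** Here $\rho=0$, so Theorem 1 covers every $G_*$ with compact support in $(0,\infty)$. The Dirichlet and stable mixtures are accurate down to $n^{-t}$ for all $t<1$. The normalized inverse Gaussian mixture has $D=1/2$, and its survival function levels off at $n^{-2/3+o(1)}$. At the threshold where one exceedance in $n$ is expected, it predicts $n^{1/3+o(1)}$. All three priors have the same tail index.

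The next result shows that the first row of the table cannot be improved.

**Theorem 2 (Information bound).** *Assume (A), and let $t>1/\min\{1,2(1-\rho)\}$. There are $a'\in(a,\alpha_*)$ and $\varepsilon_n\to0$ with the following property. If $F_n$ has mixing distribution $(G_*+\varepsilon_n\delta_{a'})/(1+\varepsilon_n)$, then the total variation distance between $n$-samples from $F_n$ and $F_*$ tends to zero, while*
$$\bar F_n(y_{n^{-t}})/\bar F_*(y_{n^{-t}})\to\infty.$$
*Hence no estimator of the probability of exceeding $y_{n^{-t}}$ has vanishing relative error under both $F_*$ and $F_n$.*

Theorem 2 is a two-point argument of the kind used in sparse mixture detection (Cai and Wu, 2014). The change of regime at $\rho=1/2$ reflects the known loss of finite Fisher information in exponential mixtures (Li et al., 2009).

### 2.2 A barrier for scale mixtures

Let $K_\sigma$ be distributions on $(0,\infty)$ with densities and with medians $m(\sigma)$. Consider
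$$\bar F(y)=\int\bar K_\sigma(y)\,\mathrm dG(\sigma),\qquad G\sim\mathrm{NGG}(M,\tau,D,G_0),\tag2$$
where $G_0$ is any non-atomic distribution. We require that, for some constant $A$ and some $r>\alpha_*$,
$$\bar K_\sigma(y)\le A\{m(\sigma)/y\}^r\qquad\text{for all }\sigma\text{ and all }y>0.\tag3$$
This holds for a scale family with a finite $r$th moment. It also holds uniformly over log-concave kernels, for which $\bar K_\sigma(y)\le2^{-y/m(\sigma)}$ when $y\ge m(\sigma)$. Both Erlang specifications of PCG are therefore covered.

**Theorem 3 (Barrier for NGG scale mixtures).** *Let $F_*$ be continuous with a regularly varying tail of index $\alpha_*>0$, and consider (2) under (3). For every $C_0\ge1$ there is $\eta>0$ such that, for all large $n$, all $p\le C_0/n$, and every data set for which the posterior is defined,*
$$\Pi\{\Delta_p(F)>\eta\mid Y_1,\dots,Y_n\}\ge\eta.$$
*The same holds under any hyperprior on $(M,\tau,D,G_0)$ and on the kernel, provided that $D$ is bounded away from one, $M(1+\tau)$ is bounded, and (3) holds with fixed $A$ and $r$.*

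Accuracy down to $p_n$ thus requires $np_n\to\infty$. This is so even when $F_*$ belongs to the model and the prior is tuned with knowledge of $F_*$.

## 3 Consequences and extensions

Theorems 1 and 3 leave the two classes tied at exponent one when $\rho\le1/2$ and $d=0$. For Pareto data we can resolve this scale.

**Theorem 4 (Dirichlet shape mixtures at the critical level).** *Let $\bar F_*(y)=y^{-\alpha_*}$ for $y\ge1$, and consider (1) in the Dirichlet case.*

*a) If (A) holds with $\rho<1/2$, the posterior is accurate down to $p_n$ if and only if $np_n\to\infty$.*

*b) Suppose instead that $a$ has a positive continuous prior density on $(0,\infty)$. Given $a$, let $G_0$ be the law of $a+Z$, where $Z>0$ has a fixed distribution with a finite mean and a bounded, continuous, positive density on $(0,\infty)$. Then, for every $\alpha_*>0$, the posterior is accurate down to $p_n$ if and only if*
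$$\limsup_{n\to\infty}\frac{\log(1/p_n)}{\log n}\le1.$$

**Example 2 (Pareto data: shape versus scale).** By Theorems 3 and 4 a), the Dirichlet shape mixture with a gamma centering is accurate down to $p_n$ whenever any scale mixture covered by Theorem 3 is. Its zero tail index costs it nothing in this comparison.

The prior in Theorem 4 b) does strictly better than all those scale mixtures, and it uses no knowledge of $\alpha_*$. For instance, it is accurate down to $1/\{n(\log n)^j\}$ for every $j\ge1$. These thresholds lie beyond the largest observation with probability tending to one.

## 4 Concluding remarks

Prior tails separate the DP from the rest of the NGG class. Posterior accuracy of Pareto shape mixtures draws a different line, with the Dirichlet and stable processes on the favourable side. For Pareto data it also reverses the preference for scale mixtures.

The results are asymptotic, and the positive ones assume that the shape mixture is well specified. They do not predict the outcome of a simulation at a given sample size. Two questions remain open. One is the exact horizon for infinite mixtures when $\rho>1/2$. The other is whether Theorem 3 extends to hyperpriors that let $D$ approach one, such as the untruncated beta prior used by PCG.

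## Appendix

### A.1 Technical details and auxiliary lemmata

Except in the proof of Theorem 3, we pass to $X_i=\alpha_*\log Y_i$ and divide all shape parameters by $\alpha_*$. Thus $\alpha_*=1$ and $a=\rho$. For a finite measure $\xi$ on $(0,\infty)$, put
$$f_\xi(x)=\int\alpha e^{-\alpha x}\mathrm d\xi,\quad S_\xi(x)=\int e^{-\alpha x}\mathrm d\xi,\quad\|\xi\|=\int(1+\alpha)\,\mathrm d\xi,\quad G\oplus\xi=\frac{G+\xi}{1+|\xi|}.$$
A subscript $*$ stands for $G_*$, and a subscript $\theta$ for $\delta_\theta$. We have $S_*(x)\le e^{-x}$ and $S_*(x)=e^{-x+o(x)}$. Hence the solution of $S_*(x_p)=p$ satisfies $x_p\le\log(1/p)$, and $x_p\sim\log(1/p)$ as $p\to0$.

The symbols $P_G$ and $E_G$ refer to an $n$-sample from $f_G$, while $\Pi$ and $E_\Pi$ refer to the prior. Let
$$L(G)=\prod_{i=1}^n\frac{f_G(X_i)}{f_*(X_i)},\qquad Z_n=E_\Pi L(G).$$
Positive constants $c,C$ may change from line to line, and $n$ is large. Call $q$ *admissible* if $q=1$ or $1<q<q_*$.

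Several devices below are borrowed. Moment matching follows Ghosal and van der Vaart (2001). The passage from small prior probability to small posterior probability goes back to Barron (1988), and Castillo (2008) uses it for lower bounds. Hermite interpolation is used for mixtures by Wu and Yang (2020), and ratios of prior masses by Ghosal et al. (2000).

**Lemma 1 (Adding mass).** *Let $k\ge1$ and $u=f_\xi/f_G$.*

*a) We have*
$$E_G\Big\{\frac{L(G)}{L(G\oplus\xi)}\Big\}^k\le\exp\Big\{n\int\min(ku,k^2u^2)f_G\Big\}.$$

*b) Assume (A). For admissible $q$ there is an open interval $I_q\ni1$ with the following property. If $G(I_q)\ge G_*(I_q)/2$ and $\xi$ lives on $(a,\infty)$, then the bound in a) is at most $\exp\{Cn(k\|\xi\|)^q\}$.*

*Proof.* Taylor's formula and the bound $(1+u)^{-k}\le1$ give
$$(1+u)^{-k}\le1-ku+\min(ku,k^2u^2).$$
Since $\int uf_G=|\xi|$, it follows that
$$(1+|\xi|)^k\int(1+u)^{-k}f_G\le\exp\Big\{k|\xi|-k|\xi|+\int\min(ku,k^2u^2)f_G\Big\}.$$
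Taking the $n$th power proves a).

For b), use $\min(v,v^2)\le v^q$. It suffices to show that $\int f_\xi^qf_G^{1-q}\le C\|\xi\|^q$, which is clear for $q=1$. For $q>1$ we have $q(1-a)<1$, so there is $\gamma>0$ with $(q-1)(1+\gamma)<qa$. Take $I_q=(1/2,1+\gamma)$, which has positive $G_*$-mass. Then $f_G(x)\ge ce^{-(1+\gamma)x}$ and $f_\xi(x)\le\|\xi\|e^{-ax}$, and the claim follows. ∎

**Lemma 2 (Evidence and transfer).** *Assume (A), and let $\delta>0$.*

*a) $P_*\{Z_n\ge\exp(-n^{d\beta+\delta})\}\to1$.*

*b) Let $A_n$ be an event involving $\mu$, the data, and possibly auxiliary variables independent of both. Suppose that $A_n$ has probability at most $\exp(-n^{d\beta+\delta})$ when $\mu$ is drawn from the prior and the data from $P_G$. Then $A_n^c$ holds a posteriori.*

*Proof.* Put $\ell=2\log n$. Then $P_*(\max_iX_i>\ell)\le1/n$.

*Discretization.* Cut the convex hull of the support of $G_*$ into $O(\log n)$ intervals of length at most $1/\ell$. On each, replace $G_*$ by a measure with at most $m+1$ atoms and the same moments of orders $0,\dots,m$, where $m=\lceil\log n\rceil$. This is possible by Carathéodory's theorem.

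For $x\le\ell$, Taylor expansion of the exponential approximates $\alpha e^{-\alpha x}$ on each interval by a polynomial of degree $m$ in $\alpha$, with relative error at most $e/m!=o(1/n)$. Moving an atom by $n^{-2}$ changes its kernel by a factor $1+O(\ell/n^2)$. Round the atoms down to the grid $n^{-2}\mathbb Z$ and merge ties. We obtain probability weights $w_j$ and distinct grid points $\theta_j$, $j\le N=O(\log^2n)$, such that
$$\sum_jw_jf_{\theta'_j}(x)\ge(1-1/n)f_*(x)\quad\text{for }x\le\ell\text{ and all }\theta_j'\in[\theta_j,\theta_j+n^{-2}).\tag4$$

*Prior mass.* Let $\varepsilon=n^{-\beta}$. Take $\lambda=1/\varepsilon$ if $\tau>0$, and $\lambda=1$ if $\tau=0$. Define
$$\Psi=-\log E_\Pi e^{-\lambda\|\mu\|},\qquad s=\frac{\Psi+1}{\lambda\varepsilon}.$$
Concavity of $\Phi$ and the finite mean of $G_0$ give $\Psi\le M\Phi(C\lambda)$. In all three cases, therefore, $1\le s\le Cn$ and $\Psi+\tau s\le Cn^{d\beta}\log n$. Also $e^{-\Psi}\le\Pi(\|\mu\|\le s\varepsilon)+e^{-\Psi-1}$, so $\Pi(\|\mu\|\le s\varepsilon)\ge e^{-\Psi}/2$.

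The boxes $[sw_j,sw_j(1+1/n)]\times[\theta_j,\theta_j+n^{-2})$ are disjoint, and the $j$th has Poisson intensity at least $cn^{-4}e^{-2\tau sw_j}$. Shrink any box of intensity above one until its intensity is one. Let $\mathcal E$ be the event that each box contains exactly one point, and that the points outside the boxes form a measure $\mu^\circ$ with $\|\mu^\circ\|\le s\varepsilon$. Independence over disjoint sets and $\|\mu^\circ\|\le\|\mu\|$ give
$$\Pi(\mathcal E)\ge\exp\{-C(\log^3n+n^{d\beta}\log n)\}.$$

*Likelihood.* Put $\xi=\mu^\circ/s$. On $\mathcal E$, (4) gives $f_G\ge\frac{n-1}{n+1}f_{G_*\oplus\xi}$ on $[0,\ell]$. So, when $\max_iX_i\le\ell$,
$$Z_n\ge e^{-3}\,\Pi(\mathcal E)\,E_\Pi\{L(G_*\oplus\xi)\mid\mathcal E\}.$$
By Jensen's inequality and Lemma 1 with $k=1$, the reciprocal of the last factor has $P_*$-mean at most $\exp(Cn^{1-q\beta})$. Since $1-q_*\beta=d\beta$, an admissible $q$ can be chosen with $1-q\beta<d\beta+\delta/2$. Markov's inequality proves a).

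For b), $E_*E_\Pi\{1_{A_n}L(G)\}$ equals the joint probability of $A_n$. Divide by the lower bound in a), applied with $\delta/2$. ∎

**Lemma 3 (Extrapolation from a finite mixture).** *Let $G_*$ have $k$ atoms, all in $[1,\infty)$, and let $G$ live on $[a_0,\infty)$ with $0\le a_0\le1$. There is $C$, depending only on $G_*$, such that*
$$|S_G(x)-S_*(x)|\le Cx^{2k}e^{-a_0x}\max_{j=1,\dots,2k}|S_G(j)-S_*(j)|,\qquad x\ge2k.$$

*Proof.* Call the maximum $\eta$. In the variable $z=e^{-\alpha}$, the moments of $G$ and $G_*$ of orders up to $2k$ differ by at most $\eta$. Let $z_1,\dots,z_k$ be the atoms of $G_*$, and put $\omega(z)=\prod_j(z-z_j)^2$. Then $\int\omega\,\mathrm dG=\int\omega\,\mathrm d(G-G_*)\le C\eta$.

Let $Q_x$ be the polynomial of degree below $2k$ that matches $z^x$ and its derivative at each $z_j$. Its coefficients are $O(xe^{-x})$. The Hermite remainder formula gives
$$|z^x-Q_x(z)|\le x^{2k}e^{-a_0(x-2k)}\omega(z),\qquad 0<z\le e^{-a_0}.$$
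Now use $S_G(x)-S_*(x)=\int Q_x\,\mathrm d(G-G_*)+\int(z^x-Q_x)\,\mathrm dG$. ∎

For the last lemma, define
$$m_n(\alpha)=\max(\sqrt n,n^{1-\alpha}),\qquad w(\alpha)=\sqrt n\,(e^{-\alpha}-e^{-1})^2+n^{1-\alpha},$$
$$R_n(G)=\sqrt n\,|S_G(1)-e^{-1}|+\int w\,\mathrm dG,\qquad \pi_n=n^{-1/2}\exp\Big(-M\int\log m_n\,\mathrm dG_0\Big).$$

**Lemma 4 (Local mass of the DP).** *Let $G$ be a DP with precision $M$ whose centering $G_0$ has a density, and let $G_*=\delta_1$.*

*a) If the density is bounded near $1$, then $\Pi(R_n\le J)\le CJ^C\pi_n$ for all $J\ge1$.*

*b) Suppose also that $G_0$ has a finite mean, and that its density is bounded near $1/2$ and bounded away from zero near $1$. Let $I\subset(0,1)\setminus\{1/2\}$ be a compact interval with $G_0(I)>0$. Then there is a prior event $\mathcal B_n$ with $\Pi(\mathcal B_n)\ge c\pi_n$ on which $E_*\{1/L(G)\}\le C$ and*
$$S_G(x)\ge(1-n^{-1/2})e^{-x}+c\min_{\alpha\in I}\frac{e^{-\alpha x}}{m_n(\alpha)},\qquad x\ge0.\tag5$$

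*In each part, the constants are uniform over centerings that satisfy the hypotheses of that part uniformly.*

*Proof.* Write $G=(1-\varepsilon)\delta_\theta+\varepsilon G'$, where $\varepsilon\sim\mathrm{Beta}(M,1)$, $\theta\sim G_0$, and a copy $G'$ of the DP are independent. By conjugacy, the conditional law of $\theta$ given $G$ is $G$.

Let $\varphi>0$ with $\log\varphi\in L^1(G_0)$. The identity of Cifarelli and Regazzini (1990) states that
$$E_\Pi\Big(1+v\int\varphi\,\mathrm dG'\Big)^{-M}=\exp\Big\{-M\int\log(1+v\varphi)\,\mathrm dG_0\Big\},\qquad v>0.$$
Multiply by $v^M$, let $v\to\infty$, and use $\Pi(\varepsilon\le u)=\min(1,u^M)$. This gives
$$\Pi\Big(\varepsilon\int\varphi\,\mathrm dG'\le J\Big)\le J^M\exp\Big(-M\int\log\varphi\,\mathrm dG_0\Big),\tag6$$
with equality if $\varphi\ge J$.

a) We have $w\ge(e^{-\alpha}-e^{-1})^2m_n$, and the logarithm of the first factor is $G_0$-integrable. Hence (6) gives
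$$\Pi\Big(\varepsilon\int w\,\mathrm dG'\le J\Big)\le CJ^M\sqrt n\,\pi_n.\tag7$$
Let $\mathcal U$ be a bounded neighbourhood of $1$ on which the density is bounded. Choose $c_1$ so small that $w(\theta)\le4c_1\sqrt n$ forces $\theta\in\mathcal U$. Since $\pi_n\ge n^{-1/2-M}$, the claim is trivial for $J>c_1\sqrt n$.

On $\{\int w\,\mathrm dG\le J\}$, Markov's inequality gives $\Pi\{w(\theta)\le2J\mid G\}\ge1/2$. For $J\le2c_1\sqrt n$, the event $w(\theta)\le 2J$ has probability at most $C(J/\sqrt n)^{1/2}$, and it is independent of the event in (7). For such $J$, therefore,
$$\Pi\Big(\int w\,\mathrm dG\le J\Big)\le CJ^{M+1/2}n^{1/4}\pi_n.\tag8$$

Now let $J\le c_1\sqrt n$. The same conditioning gives $\Pi(R_n\le J)\le2\Pi(R_n\le J,\ \theta\in\mathcal U)$. Given $(\varepsilon,G')$, the constraint on $S_G(1)$ confines $\theta$ to a subset of $\mathcal U$ of probability at most
$$\min\Big\{1,\frac{CJ}{\sqrt n(1-\varepsilon)}\Big\}.$$
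By (7), the part $\varepsilon\le1/2$ contributes at most $CJ^{M+1}\pi_n$. On the part $\varepsilon>1/2$, the displayed bound integrates to at most $CJn^{-1/2}\log n$, and $R_n\le J$ forces $\int w\,\mathrm dG'\le2J$. By (8) applied to $G'$, this part contributes at most $CJ^{M+3/2}n^{-1/4}(\log n)\pi_n$. This proves a).

b) Put $\tilde w(\alpha)=(1+\alpha|1-2\alpha|^{-1/2})\,m_n(\alpha)$. By the equality case of (6), the event $\{\varepsilon\int\tilde w\,\mathrm dG'\le1\}$ has probability $Q\ge c\sqrt n\,\pi_n$. Apply (6) with $\varphi=\tilde w(1+1_I/c_2)$ and $J=2$. It shows that the part of this event on which $\varepsilon\int_I\tilde w\,\mathrm dG'<c_2$ has probability at most
$$2^M(1+1/c_2)^{-MG_0(I)}Q,$$
which is below $Q/2$ for small $c_2$. Hence
$$\mathcal B_n=\Big\{1-n^{-1/2}\le\theta\le1,\quad\varepsilon\int\tilde w\,\mathrm dG'\le1,\quad\varepsilon\int_I\tilde w\,\mathrm dG'\ge c_2\Big\}$$
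has probability at least $c\pi_n$. On $\mathcal B_n$ we have $\varepsilon\le n^{-1/2}$. Since $\tilde w\le Cm_n$ on $I$, (5) follows.

Next, $G=\delta_\theta\oplus\xi$ with $\xi=\varepsilon G'/(1-\varepsilon)$, and $\int\tilde w\,\mathrm d\xi\le2$ on $\mathcal B_n$. The function $\psi(u)=u^2/(1+u)$ is convex, and $\psi(u)\le\min(u,u^2)\le2\psi(u)$. Put $u_\alpha=f_\alpha/\{\tilde w(\alpha)f_\theta\}$. Splitting the integral at $\log n$ and using $f_\theta(x)\ge e^{-x}/2$, we get
$$\int\psi(u_\alpha)f_\theta\le\frac{2\alpha^2}{\tilde w(\alpha)^2}\int_0^{\log n}e^{(1-2\alpha)x}\mathrm dx+\frac{n^{-\alpha}}{\tilde w(\alpha)}\le\frac3n,$$
because the middle integral is at most $m_n(\alpha)^2/(n|1-2\alpha|)$.

The ratio $f_\xi/f_\theta=\int u_\alpha\tilde w\,\mathrm d\xi$ is at most twice an average of the $u_\alpha$. Jensen's inequality and Lemma 1 a) therefore give $E_\theta\{L(\delta_\theta)/L(G)\}^2\le C$. Moreover,
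$$E_\theta L(\delta_\theta)^{-4}=\{\theta^3(4-3\theta)\}^{-n}=\{1+O(1/n)\}^n\le C.$$
The Cauchy–Schwarz inequality now bounds $E_*\{1/L(G)\}=E_\theta\{L(\delta_\theta)^{-2}\,L(\delta_\theta)/L(G)\}$. ∎

### A.2 Proofs of main results

**Proof of Theorem 1.**

*Step 1: accuracy.* Under $P_G$, the variables $S_G(X_i)$ are independent and uniform. Let $U_{(j)}$ be their order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. The Kullback–Leibler divergence between Bernoulli laws with parameters $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$. Chernoff's bound therefore gives
$$P_G\Big\{\max_{j\le n}\big|\sqrt{U_{(j)}}-\sqrt{j/n}\big|>v\Big\}\le2ne^{-nv^2}.$$
Take $nv^2=n^{d\beta+\delta}$ with $\delta>0$. By Lemma 2 b), the maximum is at most $v$ a posteriori. The same bound holds for the variables $S_*(X_i)$ with $P_*$-probability tending to one.

If exactly $j$ observations exceed $x$, then both $\sqrt{S_G(x)}$ and $\sqrt{S_*(x)}$ lie between $\sqrt{j/n}-v$ and $\sqrt{(j+1)/n}+v$. Since $1-d\beta=q_*\beta$, for every $\delta>0$ we have, a posteriori,
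$$\sup_x\big|\sqrt{S_G(x)}-\sqrt{S_*(x)}\big|\le n^{-q_*\beta/2+\delta}.\tag9$$
This gives accuracy down to $n^{-t}$ for $t<q_*\beta$. If $\rho\le1/2$, then $q_*\beta=\kappa$, which proves a) in that case.

If $\rho>1/2$, then $q_*=2$, and (9) gives $\sup_x|S_G(x)-S_*(x)|\le2n^{-\beta+\delta}$. When $G_*$ has $k$ atoms, $S_*(x)\ge ce^{-x}$. Lemma 3 then yields
$$\Delta_{n^{-t}}\le C(\log n)^{2k}n^{-\beta+\delta+(1-\rho)t},$$
which completes a).

We record one more consequence of (9). By the continuity theorem for Laplace transforms, for each admissible $q$,
$$G(I_q)\ge G_*(I_q)/2\quad\text{a posteriori}.\tag{10}$$

*Step 2: mass near the endpoint.* Let $I=(a,a+\gamma)$, where $\gamma>0$ and $a+\gamma<1$. Using only (A), we show that for every $\delta>0$,
$$G(I)\ge n^{-\beta-\delta}\quad\text{a posteriori}.\tag{11}$$
If $D>0$, then $\Phi(\lambda)\ge\lambda^D-\tau^D$, and so
$$\Pi\{\mu(I)\le v\}\le\inf_{\lambda>0}e^{\lambda v-MG_0(I)\Phi(\lambda)}\le C\exp\{-cv^{-D/(1-D)}\}.\tag{12}$$

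In the tempered case $E_\Pi e^{\tau|\mu|/2}<\infty$. Hence
$$\Pi\{G(I)\le u\}\le\Pi(|\mu|>u^{-D})+\Pi\{\mu(I)\le u^{1-D}\}\le Ce^{-cu^{-D}}.$$
Taking $u=n^{-\beta-\delta}$ and applying Lemma 2 b) proves (11).

In the other two cases $d=0$ and $\beta=1/q_*$, and we use a comparison. Suppose that a prior event $B_n$ and a random measure $\xi$ on $(a,\infty)$ satisfy

1. $\|\xi\|\le Cn^{-\beta-\delta/2}$ on $B_n$;
2. $\Pi(B_n,\ G\oplus\xi\in\cdot\,)\le r_n\,\Pi(G\in\cdot\,)$ for some constants $r_n\to0$.

We claim that $B_n^c$ then holds a posteriori. Choose an admissible $q$ with $q(\beta+\delta/4)\ge1$, and apply Lemma 1 with $k=n^{\delta/4}$. By Markov's inequality, the event
$$B_n\cap\{G(I_q)\ge G_*(I_q)/2\}\cap\{L(G)>eL(G\oplus\xi)\}$$
has joint probability at most $C\exp(-n^{\delta/4})$. It is thus negligible a posteriori, by Lemma 2 b). By property 2, the posterior probability of $B_n\cap\{L(G)\le eL(G\oplus\xi)\}$ is at most
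$$e\,E_\Pi\{1_{B_n}L(G\oplus\xi)\}/Z_n\le e\,r_n.$$
Together with (10), this proves the claim.

In the Dirichlet case, take $B_n=\{G(I)<n^{-\beta-\delta}\}$ and $\xi=(\lambda-1)G|_I$, where $\lambda=n^{\delta/2}$. Property 1 is clear. The odds $O=G(I)/G(I^c)$ have density proportional to $o^{MG_0(I)-1}(1+o)^{-M}$, and they are independent of the normalized restrictions of $G$ to $I$ and $I^c$. Passing to $G\oplus\xi$ multiplies $O$ by $\lambda$ and leaves these restrictions unchanged. Since $\lambda O\le1$ on $B_n$, comparing densities gives property 2 with $r_n=2^M\lambda^{-MG_0(I)}$. This proves (11).

In the stable case, let $\lambda=n^{\delta D/4}$. Let $\mu'$ be independent of $\mu$, with $\lambda-1$ times its Poisson intensity. Take
$$\xi=\mu'/|\mu|,\qquad B_n=\{|\mu|\ge n^{\beta+\delta},\ \|\mu'\|\le n^{\delta/2}\}.$$
Property 1 is again clear. By stable scaling, $G\oplus\xi=(\mu+\mu')/|\mu+\mu'|$ has the same law as $G$. Given $\mu+\mu'$, each of its atoms belongs to $\mu$ with probability $1/\lambda$. On $B_n$, the measure $\mu$ carries at least half of the total mass. Markov's inequality thus gives $\Pi(B_n\mid\mu+\mu')\le2/\lambda$, which is property 2.

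The posterior law of $\mu'$ is its prior law, under which $\|\mu'\|=O_P(n^{\delta/4})$ by scaling. Hence $|\mu|<n^{\beta+\delta}$ a posteriori. By (12) and Lemma 2 b), also $\mu(I)\ge n^{-\delta}$ a posteriori. As $\delta$ is arbitrary, (11) follows.

*Step 3: beyond the horizon.* Let $t>\kappa$ and $x=x_{n^{-t}}\sim t\log n$. By (11), a posteriori,
$$S_G(x)\ge G(I)e^{-(a+\gamma)x}\ge n^{-\beta-\delta-(\rho+\gamma)t+o(1)}.$$
For $0<t'<\kappa$ and $x'=x_{n^{-t'}}$, part a) gives, a posteriori,
$$S_G(x)\le S_G(x')e^{-a(x-x')}\le n^{-t'-\rho(t-t')+o(1)}.$$
Let $\delta,\gamma\downarrow0$ and $t'\uparrow\kappa$. Since $\kappa(1-\rho)=\beta$, this proves b). ∎

**Proof of Theorem 2.** The hypothesis says that $t(1-a)>1/q_*$. Choose $a'\in(a,1)$ and $\delta>0$ with $t(1-a')>1/q_*+\delta$. Put $\varepsilon_n=n^{-1/q_*-\delta}$ and $G_n=G_*\oplus\varepsilon_n\delta_{a'}$.

For a suitable admissible $q$, Lemma 1 gives
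$$E_*\{1/L(G_n)\}-1\le\exp(Cn\varepsilon_n^q)-1\to0.$$
The left side is a chi-squared divergence between the two sample laws, so their total variation distance tends to zero. At $x=x_{n^{-t}}$ we have $S_{G_n}(x)/S_*(x)\ge\varepsilon_nn^{t(1-a')+o(1)}\to\infty$. ∎

**Proof of Theorem 3.** By monotonicity of $\Delta_p$, we may take $p=C_0/n$. Condition on the hyperparameters, and on the latent parameters of the $n$ observations, with distinct values $\sigma_1,\dots,\sigma_k$ and multiplicities $n_1,\dots,n_k$. The data then carry no further information on $G$.

We use the posterior representation of James et al. (2009), with all jumps multiplied by $U+\tau$. Here $U$ has density proportional to
$$u^{n-1}(u+\tau)^{kD-n}e^{-M\Phi(u)}.$$
Given $U$, the measure $G$ is the normalization of $\nu=\nu_0+\sum_jT_j\delta_{\sigma_j}$. The terms are independent, $T_j\sim\mathrm{Gamma}(n_j-D,1)$, and $\nu_0$ has Poisson intensity $Mc_D(U+\tau)^Ds^{-1-D}e^{-s}\,\mathrm ds\,\mathrm dG_0$. The mean measure of $\nu$ is
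$$H=M(U+\tau)\Phi'(U)\,G_0+\sum_j(n_j-D)\delta_{\sigma_j}.$$
For $0\le\varphi\le1$, the variance of $\int\varphi\,\mathrm d\nu$ lies between $(1-D)\int\varphi^2\mathrm dH$ and $\int\varphi^2\mathrm dH$. Its $j$th cumulant lies between $0$ and $(j-1)!\int\varphi\,\mathrm dH$.

The function $u^n(u+\tau)^{kD-n}e^{-M\Phi(u)}$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
$$E\{MU\Phi'(U)\}=n-(n-kD)E\{U/(U+\tau)\}\le n.$$
Also $\tau\Phi'(U)\le1+\tau$, so $E|H|\le3n$ for large $n$. With probability at least $1/2$, therefore,
$$(1-D)n\le|H|\le6n.$$
Fix such a value of $U$. It suffices to show that $\Delta_p>\eta$ has conditional probability at least $2\eta$, for a small $\eta<1/20$ that does not depend on the conditioning.

Suppose not, and put $W(y)=\int\bar K_\sigma(y)\,\mathrm d\nu=|\nu|\bar F(y)$. Since $\operatorname{Var}|\nu|\le|H|$, for large $n$ the following holds with probability at least $1-3\eta$:
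$$\big|W(y)-|H|\bar F_*(y)\big|\le3\eta|H|\bar F_*(y)\quad\text{for all }y\le y_p.\tag{13}$$
The constants below do not depend on $\eta$.

Let $h(y)=EW(y)$. By Chebyshev's inequality, $W(y)\ge h(y)-2\sqrt{h(y)}$ with probability at least $3/4$. Since $n\bar F_*(y)\ge1$ for $y\le y_p$, comparison with (13) yields
$$H\{\sigma:m(\sigma)\ge y\}\le2h(y)\le Cn\bar F_*(y),\qquad y\le y_p.$$
Also, (13) gives $h(y_p)\ge c$.

Choose $\zeta\in(\alpha_*/r,1)$. By (3) and Karamata's theorem (Bingham et al., 1989),
$$\int\bar K_\sigma(y_p)^\zeta\,\mathrm dH\le C\int\min\Big\{1,\frac{m(\sigma)}{y_p}\Big\}^{r\zeta}\mathrm dH\le\frac{Cn}{y_p^{r\zeta}}\int_0^{y_p}y^{r\zeta-1}\bar F_*(y)\,\mathrm dy\le Cnp\le C.$$
Hölder's inequality gives
$$h(y_p)^{2-\zeta}\le\Big\{\int\bar K_\sigma(y_p)^\zeta\,\mathrm dH\Big\}\Big\{\int\bar K_\sigma(y_p)^2\,\mathrm dH\Big\}^{1-\zeta},$$
so $\operatorname{Var}W(y_p)\ge c$.

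Thus $V=W(y_p)-|H|p$ satisfies $EV^2\ge c$, and the cumulant bounds give $EV^4\le C$. By the Paley–Zygmund inequality, $P(|V|\ge c')\ge c'$ for some $c'>0$. But (13) says that $|V|\le18C_0\eta$ with probability at least $1-3\eta$. For small $\eta$ this is a contradiction.

All constants are uniform under the stated restrictions on the hyperparameters. Averaging over the conditioning variables completes the proof. ∎

**Proof of Theorem 4.** Let $\hat S$ be the empirical survival function of the $X_i$. For $K\ge1$, put
$$\mathcal T_K=\Big\{\max_{j=1,2}\sqrt n\,|\hat S(j)-e^{-j}|\le K,\quad n\hat S(\log n)\le K\Big\}.$$
Then $P_*(\mathcal T_K)\ge1-C/K$.

For any $G$, one of the three numbers $\sqrt n|S_G(1)-e^{-1}|$, $\sqrt n|S_G(2)-e^{-2}|$, and $nS_G(\log n)$ is at least $R_n(G)/4$. The Hoeffding and Chernoff bounds therefore give $P_G(\mathcal T_K)\le C_Ke^{-cR_n(G)}$. Summing Lemma 4 a) over unit shells of $R_n$, we obtain
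$$E_*\big[1_{\mathcal T_K}E_\Pi\{1_{\{R_n\ge J\}}L(G)\}\big]\le C_Ke^{-cJ}\pi_n,\qquad J\ge0.\tag{14}$$
In particular, $Z_n=O_P(\pi_n)$. In the other direction, Lemma 4 b) and Jensen's inequality give
$$\pi_n/E_\Pi\{1_{\mathcal B_n}L(G)\}=O_P(1).\tag{15}$$
Hence $\pi_n/Z_n=O_P(1)$, and the posterior probability of $\mathcal B_n$ does not tend to zero in probability along any subsequence.

a) Take $I\subset(a,1/2)$ in Lemma 4 b). Suppose that $np_n\to\infty$, fix $\eta>0$, and let
$$\mathcal T'=\Big\{\sup_{x\le\log(1/p_n)}|e^x\hat S(x)-1|\le\eta/2\Big\}.$$
Under $P_*$, the process $e^x\hat S(x)$ is a martingale whose variance on this range is at most $1/(np_n)$. Doob's inequality gives $P_*(\mathcal T')\to1$.

If $\Delta_{p_n}>\eta$, choose $x\le\log(1/p_n)$ such that $u=e^xS_G(x)$ satisfies $|u-1|>\eta$. Chebyshev's inequality gives
$$P_G(\mathcal T')\le\frac{4ue^x}{n(u-1)^2}\le\frac{C_\eta}{np_n}.$$
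For such $G$, the geometric mean of the two bounds gives $P_G(\mathcal T_K\cap\mathcal T')\le C_{K,\eta}(np_n)^{-1/2}e^{-cR_n(G)}$. Summing over shells again shows that $E_\Pi\{1_{\{\Delta_{p_n}>\eta\}}L(G)\}=o_P(\pi_n)$. Accuracy follows from (15).

Conversely, suppose that $np_n\le C_0$ along a subsequence, with $C_0\ge1$. At $x=\log(n/C_0)\le x_{p_n}$, inequality (5) gives
$$e^xS_G(x)\ge1-n^{-1/2}+c/C_0\quad\text{on }\mathcal B_n.$$
So the posterior is not accurate down to $p_n$.

b) Given $a$, we have
$$\pi_n=\pi_n^\circ\,n^{-M\int(1/2-\alpha)_+\mathrm dG_0},\qquad\pi_n^\circ=n^{-(1+M)/2}.$$
Thus $\pi_n\le\pi_n^\circ$, with equality for $a\ge1/2$, and $\pi_n/\pi_n^\circ\to0$ for $a<1/2$.

Because $Z$ has a bounded density, (14) holds conditionally on $a$, uniformly in $a$. For fixed $\gamma\in(0,1/8]$, Lemma 4 b) holds uniformly over $a\in[1/2,1/2+\gamma]$, with $I=[1/2+\gamma,1/2+2\gamma]$. Include this restriction on $a$ in $\mathcal B_n$ and integrate over $a$. Then (14) and (15) hold for the hierarchical prior, with $\pi_n^\circ$ in place of $\pi_n$.

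Suppose that $p_n\le n^{-t}$ along a subsequence, for some $t>1$. On $\mathcal B_n$, inequality (5) at $x=t\log n$ gives $e^xS_G(x)\ge cn^{t(1/2-2\gamma)-1/2}$. This diverges for small $\gamma$, so accuracy fails.

Suppose instead that $\log(1/p_n)\le\{1+o(1)\}\log n$. The conditional form of (14) and dominated convergence give, for $0<\gamma'<1/2$,
$$E_*\big[1_{\mathcal T_K}E_\Pi\{1_{\{a\le1/2+\gamma'\}}L(G)\}\big]\le C_K\pi_n^\circ\{\Pi(1/2\le a\le1/2+\gamma')+o(1)\}.$$
Combine this with (14), and with (15) for $\gamma=1/8$. By taking $\gamma'$ small and $J$ large, the posterior probability of
$$\{a>1/2+\gamma',\ R_n\le J\}$$
can be made arbitrarily close to one, with $P_*$-probability arbitrarily close to one, for all large $n$. On this event, Lemma 3 with $k=1$ gives
$$\sup_{2\le x\le\log(1/p_n)}|e^xS_G(x)-1|\le CJ(\log n)^2n^{-\gamma'+o(1)}\to0.$$
The bound $R_n\le J$ also gives $\int(e^{-\alpha}-e^{-1})^2\mathrm dG\le J/\sqrt n$. Hence $G$ converges weakly to $\delta_1$, and $S_G(x)\to e^{-x}$ uniformly on $[0,2]$. This proves accuracy down to $p_n$. ∎
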